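\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\bA}{\mathbf A}
\newcommand{\bR}{\mathbf R}
\newcommand{\pp}{\mathbf p}

\begin{document}

\title{Learning the $Q$-Matrix When the Slipping and Guessing Probabilities Need Not Be Identifiable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diagnostic classification models link items to attributes through a $Q$-matrix. We study its estimation in the DINA and DINO models when the slipping and guessing probabilities and the number $k$ of attributes are all unknown. We give a simple condition that every identifiable complete $Q$-matrix must satisfy, and we show that a search over the matrices satisfying it recovers each of them consistently. The condition is strictly weaker than the known necessary and sufficient condition for identifying the $Q$-matrix jointly with the other parameters. If no two columns coincide outside the identity block, the search need not be restricted. That result extends to a class of incomplete matrices and requires only $k+1$ of the $2^k$ attribute profiles to occur. When columns do coincide, we find the exact criterion for identifiability in tests with many parallel items. We deduce that deciding whether a complete $Q$-matrix is identifiable is coNP-hard.

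\medskip
\noindent{\it Keywords:} Cognitive assessment, computational complexity, consistency, DINA model, DINO model, identifiability, model selection.
\end{abstract}

\section{Introduction}

Diagnostic classification models explain the responses to a test by the presence or absence of a few latent attributes. The $Q$-matrix of \citet{Tatsuoka} records which attributes each item requires. In the DINA model a subject needs all of them \citep{Junker}, and in the DINO model any one of them is enough \citep{Templin}. In both models the responses are perturbed by slipping and guessing. Since every diagnosis depends on the $Q$-matrix, one would like to know when it can be learned from the responses.

\citet{LXY2013} studied this question with known guessing probabilities. \citet{LXY2011} allowed both kinds of probabilities to be unknown. Their main theorems assert that a moment estimator is consistent if the $Q$-matrix is complete (it contains an identity block), every attribute profile occurs, the number of attributes is known, and the item parameters can be estimated consistently. They also remark that the last hypothesis can be dropped. Remark \ref{RemCounter} below shows that some condition on $Q$ has to take its place.

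Later work concentrated on identifying $Q$ together with all the other parameters. \citet{Chen} gave sufficient conditions. Building on \citet{XuZhang} and \citet{GuXu2019}, \citet{GuXu2021} proved that joint identifiability holds if and only if $Q$ is complete, each attribute is required by at least three items, and the columns are distinct outside the identity block. Identifiability at almost every parameter value is treated there and by \citet{Gu2023}. The closest work to ours is that of \citet{LinXu}. They characterize identifiability in the noiseless model. For the DINA model, their Theorem 7 gives sufficient block conditions that require no single-attribute items, and they point out that $Q$ can be identifiable when the other parameters are not.

We determine how far the conditions on a complete matrix can be weakened when $Q$ alone is the target and consistency is required at every parameter value. There are three contributions. First, we give a condition, C5 below, that is necessary for identifiability, and one estimator that is consistent for all complete matrices satisfying it. Thus every identifiable complete matrix is covered. Second, we give a condition under which the search may run over all matrices. It holds for all the matrices of \citet{GuXu2021} and for many incomplete ones, and it allows most profiles to be absent. Third, we show that an unrestricted search faces a further obstruction, which involves many attributes at once. We characterize it for tests with many parallel items and show that it encodes the set cover problem. Unless P $=$ NP, identifiability of $Q$ alone therefore has no efficiently checkable characterization of the kind known for joint identifiability.

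Section \ref{SecMain} presents the estimators and the theorems, and Section \ref{SecDisc} discusses them. The proofs are in Section \ref{SecProof}, except for those of two central propositions, which are in the Appendix.

\section{Main results}\label{SecMain}

\subsection{Notation and model specification}

A subject has an attribute profile $\bA=(A^1,\dots,A^k)\in\{0,1\}^k$ with distribution $\pp=(p_{\bA})$, and gives binary responses $\bR=(R^1,\dots,R^m)$ to $m$ items. A $Q$-matrix is an $m\times k$ binary matrix without zero rows. We identify its $a$-th column with the set of items
\[
C_a=\{i:Q_{ia}=1\}.
\]
In the DINA model, the set of items that the subject is not capable of answering is
\[
Z=\bigcup_{a:\,A^a=0}C_a .
\]
Given $\bA$, the responses are independent, and $R^i=1$ with probability
\begin{equation}\label{model}
X_i=\begin{cases} g_i,& i\in Z,\\ c_i,& i\notin Z.\end{cases}
\end{equation}
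Here $g_i$ is the guessing probability and $1-c_i$ the slipping probability. The DINO model is the same, except that $Z$ is the set of items none of whose required attributes is present. We work with the DINA model until Theorem \ref{ThmDino}.

Write $\theta=(c,g,\pp)$ and let $P_{Q,\theta}$ be the law of $\bR$. Let $\bar\Theta(Q)$ be the compact set of all $\theta$ such that $0\le g_i\le c_i\le1$ and $\pp$ is a probability vector. Put
\[
\rho(\theta)=\min\Big\{\min_i(c_i-g_i),\ \min_{\bA}p_{\bA}\Big\},\qquad
\Theta(Q)=\{\theta\in\bar\Theta(Q):\rho(\theta)>0\}.
\]
Primes refer to a competing model on the same items. Its matrix $Q'$ has $k(Q')$ columns.

\subsection{Estimation of the $Q$-matrix}

We observe response vectors $\bR_1,\dots,\bR_N$ and use the moments of \citet{LXY2011}. The matrix $T_{c,g}(Q)$ has a row for each nonempty set $V$ of items and a column for each profile, with entry $\prod_{i\in V}X_i$. The vector $\alpha$ has entries $\alpha_V=N^{-1}\sum_{r}\prod_{i\in V}R_r^i$. Thus $\E\alpha=T_{c,g}(Q)\pp$, and this vector determines $P_{Q,\theta}$. With $|\cdot|$ the Euclidean norm, set
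\[
\ell(Q',\theta')=|T_{c',g'}(Q')\pp'-\alpha|,\qquad \lambda_N=N^{-1/3}.
\]

The first estimator searches over a finite class $\mathcal C$ of matrices and penalizes nearly degenerate parameters:
\begin{equation}\label{est1}
\hat Q(\mathcal C)=\arg\min_{Q'\in\mathcal C}\ \inf_{\theta'\in\Theta(Q')}\Big\{\ell(Q',\theta')+\frac{\lambda_N}{\rho(\theta')}\Big\}.
\end{equation}
The second searches over all matrices with at most $m$ columns and penalizes the number of attributes:
\begin{equation}\label{est2}
(\tilde Q,\tilde\theta)=\arg\min_{Q',\ \theta'\in\bar\Theta(Q')}\big\{\ell(Q',\theta')+\lambda_N k(Q')\big\}.
\end{equation}
For fixed $k$, \eqref{est2} is the estimator of \citet{LXY2011} with the usual constraint $g_i'\le c_i'$. Ties are broken arbitrarily.

\subsection{Theoretical properties}

\subsubsection{Notation}

We write $Q\sim Q'$ if the two matrices differ by a permutation of columns.

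\begin{definition}
Matrices $Q$ and $Q'$ are \emph{confusable} if $P_{Q,\theta}=P_{Q',\theta'}$ for some $\theta\in\Theta(Q)$ and $\theta'\in\Theta(Q')$. An $m\times k$ matrix $Q$ is \emph{identifiable} if it is not confusable with any $Q'\nsim Q$ having at most $k$ columns. It is \emph{strongly identifiable} if this remains true when $\theta'$ ranges over $\bar\Theta(Q')$.
\end{definition}

The strong notion lets the competitor omit profiles, as in \citet{LinXu}. For a matrix with distinct columns, ``at most $k$'' may be replaced by ``exactly $k$'' in both notions. Indeed, a column of $Q'$ can be duplicated by writing its attribute as the conjunction of two attributes.

An item is \emph{pure} if it lies in exactly one column. A column consisting of exactly two items, both pure, is an \emph{isolated pair}. The matrix is \emph{complete} if every column contains a pure item. In that case we choose one pure item in each column, call it the \emph{anchor}, and give the attribute and its anchor the same label. Then
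\[
C_a=\{a\}\cup D_a ,
\]
where $D_a$ contains no anchor. Thus the sets $D_a$ are the columns of $Q$ outside the identity block.

\begin{definition}
Distinct attributes $a$ and $b$ of a complete matrix are \emph{twins} if $D_a=D_b$.
\end{definition}

Conditions C1--C4 are those of \citet{LXY2011}, with the order of $c$ and $g$ made explicit. Conditions C2 and C3 are in force throughout.

\begin{itemize}
\item[C1] $Q$ is complete.
\item[C2] The $T$-matrix is saturated, that is, it has all the rows described above.
\item[C3] The subjects are independent and identically distributed.
\item[C4] All profiles have positive probability and $g_i<c_i$ for all $i$; that is, $\theta\in\Theta(Q)$.
\item[C5] (a) Every column has at least three items or is an isolated pair.

(b) If $a$ and $b$ are twins, then no third attribute $e$ has $D_a\subseteq D_e$.
\item[C6] C5(a) holds, and for some ordering of the attributes there are items $i_1,\dots,i_k$ such that, for every $a$,
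\[
i_a\in C_a\setminus\bigcup_{b>a}C_b,\qquad C_b\not\subseteq C_a\cup\{i_1,\dots,i_{a-1}\}\quad\text{for all }b\ne a.
\]
\end{itemize}

A twin has only one pure item, so C5 does not depend on the choice of anchors. Condition C6 does not presuppose completeness. Let $\mathcal Q_m$ be the finite class of all matrices with $m$ rows, and any number of columns, that satisfy C1 and C5.

\subsubsection{Consistency results}

\begin{theorem}\label{ThmMain}
Suppose that C1--C5 hold and that $c$, $g$, $\pp$ and $k$ are unknown. For all $N$ beyond a threshold depending on $(Q,\theta)$,
\begin{equation}\label{bound}
P\big(\hat Q(\mathcal Q_m)\nsim Q\big)\le 2^{m+1}\exp\big(-2^{1-m}N^{1/3}\big).
\end{equation}
In particular, almost surely $\hat Q(\mathcal Q_m)\sim Q$ for all large $N$.
\end{theorem}

The next theorem shows that $\mathcal Q_m$ contains every identifiable complete matrix with at least two attributes.

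\begin{theorem}\label{ThmNec}
Let $Q$ be complete, with $k\ge2$, and suppose that C5 fails. There is a matrix $Q'$, obtained from $Q$ by changing one entry from $0$ to $1$, with the following property. For all $(c,g)$ with $0<g_i<c_i<1$, there are a positive $\pp$ and a $\theta'\in\Theta(Q')$ such that $P_{Q,(c,g,\pp)}=P_{Q',\theta'}$. Hence $Q$ is not identifiable, and no estimator is consistent under both $Q$ and $Q'$.
\end{theorem}

We now turn to searches that are not confined to $\mathcal Q_m$.

\begin{theorem}\label{ThmFree}
Suppose that C6 holds and $g_i<c_i$ for all $i$. Suppose also that the $k+1$ profiles lacking at most one attribute have positive probability. Then $\tilde Q$ satisfies the bound \eqref{bound} for all large $N$, and $(\tilde c_i,\tilde g_i)\to(c_i,g_i)$ almost surely for every item outside the isolated pairs. If $Q$ is complete and has no isolated pair, then also $\tilde\pp\to\pp$ almost surely, once the columns of $\tilde Q$ are aligned with those of $Q$.
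\end{theorem}

\begin{corollary}\label{Cor}
For a complete matrix without twins and with $k\ge2$, identifiability, strong identifiability and C5(a) are equivalent.
\end{corollary}

With twins, C5 does not always exclude competitors from outside $\mathcal Q_m$. Let $H$ be a nonempty set of attributes that have no twin. Define $t(H)$ to be the number of twin pairs $\{a,b\}$ such that $D_a$ is a union of some of the sets $D_e$, $e\in H$. Define $r(H)$ to be the least size of a family of sets such that each $D_e$, $e\in H$, is a union of members of the family. This is a Boolean rank, and $r(H)\le|H|$. Call a complete matrix \emph{replicated} if each row outside the identity block occurs there at least $2k$ times.

\begin{theorem}\label{ThmHard}
Let $Q$ be a replicated matrix with $k\ge2$.
\begin{enumerate}
\item[(i)] $Q$ is identifiable if and only if C5 holds and $t(H)<|H|$ for every $H$.
\item[(ii)] $Q$ is strongly identifiable if and only if C5 holds and $t(H)<r(H)$ for every $H$.
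\end{enumerate}
Deciding either property is coNP-complete for replicated matrices, and hence coNP-hard for complete matrices.
\end{theorem}

\begin{theorem}\label{ThmDino}
Theorems \ref{ThmMain}--\ref{ThmHard} and Corollary \ref{Cor} hold for the DINO model, with the estimators applied to the responses $1-R^i$ and the parameter estimates transformed back. In Theorem \ref{ThmFree}, the profiles required to occur are those possessing at most one attribute.
\end{theorem}

\begin{remark}\label{RemCounter}
No estimator is consistent under C1--C4 alone, contrary to Remark 3 of \citet{LXY2011}. Take three items with $(g_i,c_i)=(0.2,0.8)$ that measure one attribute of prevalence $1/2$. Choose any one of them, change its parameters to $(0.1,0.9)$, and let it measure instead a second attribute, obtained by flipping the first with probability $1/8$. The law of $\bR$ is unchanged. The three choices give three inequivalent complete $3\times2$ matrices, each satisfying C4. The difficulty is that $T_{c,g}(Q)\pp$ can lie in a subspace even if some column of $T_{c,g}(Q)$ does not.
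\end{remark}

\section{Discussions and implementation}\label{SecDisc}

\paragraph{Comparison with joint identifiability.}
Condition C5 relaxes both of the conditions that \citet{GuXu2021} place on a complete matrix: it admits isolated pairs and it admits twins. For example, take the rows $(1,0)$ and $(0,1)$ and $n$ copies of $(1,1)$. Gu and Xu note that for $n\ge2$ the parameters of this model are not even generically identifiable. Nevertheless, Theorem \ref{ThmMain} recovers $Q$ for every $n\ge2$, and Theorem \ref{ThmHard} shows that $Q$ is strongly identifiable for $n\ge4$. For $n\le1$ it is not identifiable, by Theorem \ref{ThmNec}. The example also explains why Theorem \ref{ThmMain} makes no assertion about $\pp$.

\paragraph{Incomplete matrices.}
The matrix with rows $100$, $110$, $101$, $110$, $101$, $011$ satisfies C6 with $i_a=a$, although two of its three attributes have no pure item. Condition C6 does force the single item $i_1$ to be pure. For incomplete matrices we do not claim that it is necessary, or that it contains the conditions of \citet{LinXu}.

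\paragraph{The role of twins.}
For special attribute distributions, a pair of twins can be imitated by one attribute, apart from a small negative mass on one pattern of capabilities. A competitor can use the attributes it saves in this way to make those masses positive, and one new attribute may serve several pairs. Theorem \ref{ThmHard} compares the saving $t(H)$ with the cost. For instance, let the sets $D_a$ be $\{1\},\{2\},\{3\}$ and two copies each of $\{1,2\},\{1,3\},\{2,3\}$, where each symbol stands for $18$ parallel items. This matrix satisfies C5 but is not identifiable. It becomes strongly identifiable if one of the first three attributes is removed together with its anchor.

\paragraph{Computational issues.}
Condition C5 can be checked in $O(mk^2)$ operations. The estimators, like the original one, involve exponentially many moments and candidates, and we make no claim about their efficiency. For matrices in $\mathcal Q_m$ that have twins and are not replicated, Theorem \ref{ThmMain} applies, but we have no exact criterion against unrestricted competitors. By Theorem \ref{ThmHard}, a criterion covering all complete matrices cannot be checked in polynomial time unless P $=$ NP.

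\section{Proofs of the theorems}\label{SecProof}

\subsection{Preliminary results: propositions and lemmas}

Throughout this subsection, except in Lemma \ref{LemErase}, we assume $P_{Q,\theta}=P_{Q',\theta'}$. A \emph{test function} is a product $w(x)=\prod_i\varphi_i(x_i)$ with at most one affine factor for each item. By conditional independence,
\begin{equation}\label{basic}
\E\, w(X)=\E\, w(\bR)=\E\, w(X').
\end{equation}
This is the row transformation of the $T$-matrix in \citet{LXY2011}, written probabilistically. The device of taking some factors from each of the two models is due to \citet{XuZhang} and \citet{GuXu2019}. Define
\[
J=\{i:g_i>g_i'\},\quad J'=\{i:g_i'>g_i\},\quad K=\{i:c_i<c_i'\},\quad K'=\{i:c_i'<c_i\},
\]
and $\Lambda=J\cup J'$. Exchanging the two models exchanges the primed and unprimed sets. If no $X_i$ or $X_i'$ is almost surely constant, then
\begin{equation}\label{means}
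\max(g_i,g_i')<\E R^i<\min(c_i,c_i')\quad\text{for all }i.
\end{equation}

\begin{lemma}\label{LemSupp}
Assume \eqref{means}, and let $S$ and $Y$ be disjoint sets of items. The following are equivalent.
\begin{enumerate}
\item[(a)] With positive probability, $Z\cap S\subseteq J$ and $Y\setminus K\subseteq Z$.
\item[(b)] With positive probability, $Z'\cap S\subseteq J'$ and $Y\setminus K'\subseteq Z'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The test function $\prod_{i\in S}\{x_i-\min(g_i,g_i')\}\prod_{i\in Y}\{\max(c_i,c_i')-x_i\}$ is nonnegative at $X$ and at $X'$. It is positive exactly on the two stated events. Apply \eqref{basic}.
\end{proof}

\begin{lemma}\label{LemCol}
Assume \eqref{means} and $\theta\in\Theta(Q)$.
\begin{enumerate}
\item[(i)] If $j\in K$, some column $C'$ of $Q'$ satisfies $j\in C'\subseteq J'\cup\{j\}$. If $j\in K'$, some column $C$ of $Q$ satisfies $j\in C\subseteq J\cup\{j\}$.
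\item[(ii)] If $C$ is a column of $Q$ and $j\in C\setminus K$, some column $C^*$ of $Q$ satisfies $j\in C^*\subseteq(C\setminus J')\cup J\cup\{j\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $S$ consist of all items except $j$. If $j\in K$, then $Z=\emptyset$ gives (a) for $Y=\{j\}$, and (b) yields the column. If $j\in K'$, then $Z=\emptyset$ gives (a), hence (b), for $Y=\emptyset$. Statement (b) is unchanged for $Y=\{j\}$, and (a) then yields the column.

(ii) Let $Y=\{j\}$ and let $S$ be the complement of $C$. Then $Z=C$ gives (a), hence (b). Statement (b) is unchanged when $J'\setminus\{j\}$ is added to $S$. Statement (a) for the enlarged set yields $C^*$.
\end{proof}

To \emph{erase} item $i$ from a random set at rate $\eta$ is to remove it with probability $\eta$, independently of everything else. To \emph{insert} it is to add it in the same way.

\begin{lemma}\label{LemErase}
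Let responses be generated by \eqref{model} from any random set $Z$. Erasing $i$ at rate $\eta$ has the same effect on their law as replacing $g_i$ by $g_i+\eta(c_i-g_i)$. Inserting $i$ at rate $\eta$ has the same effect as replacing $c_i$ by $c_i-\eta(c_i-g_i)$.
\end{lemma}

\begin{proof}
Given the original set, the responses remain independent, and the success probability of item $i$ changes as stated.
\end{proof}

The next two propositions are the central ones. They are proved in the Appendix.

\begin{proposition}\label{PropClass}
If $Q,Q'\in\mathcal Q_m$, $\theta\in\Theta(Q)$ and $\theta'\in\Theta(Q')$, then $Q\sim Q'$.
\end{proposition}

\begin{proposition}\label{PropRep}
Let $Q$ be replicated and satisfy C5, with $k\ge2$. Let $\theta\in\Theta(Q)$, $\theta'\in\bar\Theta(Q')$, $k(Q')\le k$ and $Q'\nsim Q$. Then $t(H)\ge r(H)$ for some $H$. If $\theta'\in\Theta(Q')$, then $t(H)\ge|H|$ for some $H$.
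\end{proposition}

\begin{proposition}\label{PropTri}
Let $(Q,\theta)$ satisfy the hypotheses of Theorem \ref{ThmFree}, and let $k(Q')\le k$ and $\theta'\in\bar\Theta(Q')$. Then $Q'\sim Q$, and $(c_i',g_i')=(c_i,g_i)$ for every item outside the isolated pairs.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{PropTri}]
As in \citet{GuXu2021}, we begin by finding a triangular submatrix of $Q'$. Note that $g_l'\le\E R^l<c_l$ for every $l$.

Call a set $S$ of items \emph{admissible} for $a$ if $S\cap C_a=\emptyset$ and $C_b\not\subseteq C_a\cup S$ for all $b\neq a$. For such a set put
\[
w(x)=\prod_{l\in S}(x_l-g_l')\prod_{l\notin S\cup C_a}(x_l-g_l).
\]
Then $w(X)$ is positive when $Z=\emptyset$ or $Z=C_a$, and zero otherwise. So there are $u,v>0$ such that, for every test function $\varphi$ of the items in $C_a$,
\begin{equation}\label{two}
\E\, w(X')\varphi(X')=\E\, w(X)\varphi(X)=u\varphi(c)+v\varphi(g).
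\end{equation}
For distinct $i,j\in C_a$, arrange the values of \eqref{two} at $\varphi=1,x_j,x_i,x_ix_j$ in a $2\times2$ matrix. Its determinant is $uv(c_i-g_i)(c_j-g_j)\neq0$. It follows that
\begin{equation}\label{nonconst}
\text{no $X_i'$ with $i\in C_a$ is constant on the event $\{w(X')\ne0\}$.}
\end{equation}

By C6, the set $S_a=\{i_1,\dots,i_{a-1}\}$ is admissible for $a$. By \eqref{nonconst}, some column $C_a'$ of $Q'$ contains $i_a$ and is disjoint from $S_a$. These $k$ columns are distinct, so they are all the columns of $Q'$.

We show by downward induction on $a$ that $C_a\subseteq C_a'$, and that the item parameters agree on $C_a$ if $|C_a|\ge3$. Let $S$ consist of $S_a$ and one item from each isolated pair $C_b$ with $b>a$. This set is admissible for $a$. For each $b\ne a$, the function $w$ has a factor $x_l-g_l'$ with $l\in C_b'$. Indeed, take $l=i_b$ if $b<a$. If $b>a$, take the chosen item when $C_b$ is an isolated pair, and any $l\in C_b\setminus C_a$ otherwise.

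Hence $w(X')\ne0$ only when $Z'=\emptyset$ or $Z'=C_a'$. By \eqref{nonconst}, $C_a\subseteq C_a'$, and \eqref{two} becomes
\[
u'\varphi(c')+v'\varphi(g')=u\varphi(c)+v\varphi(g)
\]
for some real $u',v'$. Let $i,j,l\in C_a$ be distinct. With $\varphi=(x_i-g_i)(x_j-g_j')(x_l-c_l')$, the left side vanishes and the right side is a nonzero multiple of $c_l-c_l'$. So $c=c'$ on $C_a$. The choice $\varphi=(c_i-x_i)(x_l-g_l')$ then gives $g_l=g_l'$. This completes the induction.

Finally, fix $l\notin C_a$. Let $S$ contain one item from each isolated pair other than $C_a$, including $l$ if it lies in such a pair. This set is admissible for $a$. By what has been proved, $w(X')\ne0$ again only when $Z'=\emptyset$ or $Z'=C_a'$, and $w$ has the factor $x_l-g_l'$. If $l\in C_a'$, only $Z'=\emptyset$ remains, contradicting \eqref{nonconst}. Thus $C_a'=C_a$.
\end{proof}

\subsection{Proof of the theorems}

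\begin{proof}[Proof of Theorem \ref{ThmMain}]
Let $\Omega_N$ be the event $|\alpha-\E\alpha|<\lambda_N$. By Hoeffding's inequality for each coordinate, the probability that $\Omega_N$ fails is at most the right side of \eqref{bound}. Write $\rho=\rho(\theta)\le1$. On $\Omega_N$, the criterion \eqref{est1} at $Q$ is less than $\lambda_N+\lambda_N/\rho\le2\lambda_N/\rho$.

Let $Q'\in\mathcal Q_m$ with $Q'\nsim Q$. If $\rho(\theta')\le\rho/2$, the penalty alone is at least $2\lambda_N/\rho$. The set of $\theta'$ with $\rho(\theta')\ge\rho/2$ is compact. By Proposition \ref{PropClass}, there is a $\delta>0$ such that $|T_{c',g'}(Q')\pp'-\E\alpha|\ge\delta$ on this set, for all of the finitely many $Q'$. On $\Omega_N$ we then have $\ell(Q',\theta')\ge\delta-\lambda_N\ge2\lambda_N/\rho$ for large $N$. This proves \eqref{bound}. The bound is summable, so the Borel--Cantelli lemma gives the last assertion.
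\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmNec}]
Since C5 fails, there are attributes $a\ne e$ with $D_a\subseteq D_e$ for which one of the three cases below occurs. Let $Q'$ be obtained by adding item $a$ to column $C_e$. Fix a small $\eta>0$ and put $g_a'=g_a+\eta(c_a-g_a)$. Item parameters not mentioned are the same in the two models. Attributes whose law is not specified are independent fair coins in both models, and we condition on their values. Let $Z^*$ be $Z'$ with $a$ erased at rate $\eta$.

\emph{Case 1: $D_a=\emptyset$.} Under $Q'$, let $a$ be absent with probability $1/2$. Under $Q$, let it be absent with probability $(1-\eta)/2$ if $A^e=1$, and with probability $1-\eta$ if $A^e=0$. Then $Z^*$ has the law of $Z$, and Lemma \ref{LemErase} applies.

\emph{Case 2: $D_a=\{j\}$.} Use the same attribute laws. We claim that $Z^*$ has the law of $Z$ with $j$ inserted at rate $\eta/(1+\eta)$. The two sets agree outside $\{a,j\}$. If some other attribute required by $j$ is absent, both contain $j$, and they contain $a$ with the same probability. Otherwise $A^e=1$, and both meet $\{a,j\}$ in $\emptyset$, $\{j\}$, $\{a,j\}$ with probabilities $1/2$, $\eta/2$, $(1-\eta)/2$. This proves the claim. Lemma \ref{LemErase} applies with $c_j'=c_j+\eta(c_j-g_j)$.

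\emph{Case 3: $D_a=D_b$ for some $b\notin\{a,e\}$.} When $A^e=1$, give the set of absent attributes among $a,b$ the following laws:
\[
\begin{array}{c|cccc}
 &\emptyset&\{a\}&\{b\}&\{a,b\}\\\hline
Q'&(1+2\eta)/4&1/4&(1-2\eta)/4&1/4\\
Q&(1+2\eta)/4&(1-2\eta)/4&1/4&1/4
\end{array}
\]
When $A^e=0$, let $a$ and $b$ be absent independently. The probabilities are $1/2$ and $(1-\eta)/2$ under $Q'$, and $1-\eta$ and $1/2$ under $Q$.

We claim that $Z^*$ has the law of $Z$ with $b$ erased at rate $\eta$. If $A^e=1$, then in both sets the contribution of the two attributes is $\emptyset$ with probability $(1+2\eta)/4$, is $D_a$ with probability $\eta/4$, and is each of $C_a$, $C_b$, $C_a\cup C_b$ with probability $(1-\eta)/4$. If $A^e=0$, both sets contain $D_a$, and they contain $a$ and $b$ independently with probabilities $1-\eta$ and $(1-\eta)/2$. This proves the claim. Lemma \ref{LemErase} applies with $g_b'=(g_b-\eta c_b)/(1-\eta)$.

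In each case, for small $\eta$, both attribute laws are positive and $0<g_i'<c_i'<1$ for all $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmFree}]
Condition C6 implies $k\le m$. On $\Omega_N$, the criterion \eqref{est2} at $(Q,\theta)$ is less than $(k+1)\lambda_N$. This excludes all matrices with more than $k$ columns. By Proposition \ref{PropTri} and compactness, at every other $Q'\nsim Q$ the criterion is at least $\delta-\lambda_N$ for a fixed $\delta>0$. The bound \eqref{bound} follows.

Almost surely, $\Omega_N$ holds for all large $N$. After the columns are aligned, every limit point $\theta'$ of $\tilde\theta$ therefore satisfies $P_{Q,\theta'}=P_{Q,\theta}$. Proposition \ref{PropTri} gives the assertion about the item parameters. Suppose $Q$ is complete and all item parameters agree. Then the indicator of each profile is the same test function of the anchors in both models, so $\pp'=\pp$ by \eqref{basic}.
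\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
Assume C5(a). Order the attributes so that $|D_a|$ is nonincreasing, and let $i_a$ be the anchor of $a$. For $b<a$ we have $D_b\not\subseteq D_a$, because there are no twins. For $b>a$, the anchor of $b$ lies outside $C_a\cup\{i_1,\dots,i_{a-1}\}$. So C6 holds, and Proposition \ref{PropTri} gives strong identifiability. This implies identifiability, which implies C5(a) by Theorem \ref{ThmNec}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmHard}]
Sufficiency in (i) and (ii) is Proposition \ref{PropRep}, and C5 is necessary by Theorem \ref{ThmNec}.

\emph{Necessity of the inequalities.} Assume C5, and take $H$ with $t(H)\ge1$. Form $Q'$ from $Q$ as follows. For each pair $\{a,b\}$ counted by $t(H)$, replace the columns $C_a,C_b$ by the single column $C_a\cup C_b$. For each $e\in H$, add the column $D_e$. Then $Q'$ has $k-t(H)+|H|$ columns. Also $Q'\nsim Q$, since two anchors of $Q$ have equal rows in $Q'$.

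Let $[V]$ denote the unit mass at a set $V$ of items. Multiply signed measures by the bilinear rule $[V][V']=[V\cup V']$, which corresponds to taking the union of independent random sets. Let $\mu'$ be the product of the factors
\[
\begin{array}{ll}
\tfrac12\big\{(1+\eta^2)[\emptyset]+[C_a\cup C_b]-\eta^2[D_a]\big\}&\text{for each counted pair }\{a,b\},\\[3pt]
\tfrac12\big\{[\emptyset]+(1-\kappa)[C_e]+\kappa[D_e]\big\}&\text{for each }e\in H,\\[3pt]
\tfrac12\big\{[\emptyset]+[C_x]\big\}&\text{for each remaining attribute }x,
\end{array}
\]
where $0<\kappa<1$ is fixed. At $\eta=0$, the support of $\mu'$ is exactly the family of unions of columns of $Q'$. For every $\eta$, $\mu'$ vanishes outside this family, because each counted $D_a$ is a union of the added columns. So for small $\eta>0$ it is a probability measure with the same support. Dividing the mass of each set equally among the profiles that produce it gives a positive $\pp'$ under which $Z'$ has law $\mu'$.

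Each anchor occurs in only one factor, so erasing it acts linearly on that factor alone. Erasing $a$ and $b$ at rate $\eta$ turns the first factor into
\[
\tfrac12\big\{(1+\eta^2)[\emptyset]+\eta(1-\eta)([C_a]+[C_b])+(1-\eta)^2[C_a\cup C_b]\big\}.
\]
The second factor is $\frac12\{[\emptyset]+[C_e]\}$ with $e$ erased at rate $\kappa$. Hence there is a positive $\pp$ such that $Z'$ with the counted twins erased has the law of $Z$ with the anchors in $H$ erased. Choose item parameters with $g_a'=g_a+\eta(c_a-g_a)$ for the counted twins, $g_e=g_e'+\kappa(c_e-g_e')$ for $e\in H$, and all others equal. By Lemma \ref{LemErase}, $Q$ and $Q'$ are confusable.

If $t(H)\ge|H|$, this shows that $Q$ is not identifiable. If $t(H)\ge r(H)$, replace the added columns by $r(H)$ sets that generate them under union. The new matrix has at most $k$ columns and still produces $\mu'$, possibly with some profiles omitted. So $Q$ is not strongly identifiable.

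\emph{Complexity.} Condition C5 can be checked in polynomial time. A violation of an inequality is certified by $H$, together with a generating family in case (ii). So both problems are in coNP.

For hardness we use set cover, which is NP-complete \citep{Karp}: given distinct nonempty subsets $S_1,\dots,S_q$ of a finite set $V$ and an integer $1\le n\le q$, decide whether at most $n$ of them cover $V$. Take the complete bipartite graph with parts of sizes $2$ and $n+2$, on a vertex set $U$ disjoint from $V$. It has $n+4$ vertices and $2n+4$ edges. Create one attribute with $D=S_x$ for each $x$, one with $D=\{u\}$ for each $u\in U$, and two with $D=V\cup\{u,v\}$ for each edge $uv$. Give each attribute an anchor, and replace each element of $V\cup U$ by $2k$ parallel items. The matrix has polynomial size, is replicated and satisfies C5. Its twin pairs correspond to the edges.

If there is a cover of size at most $n$, let $H$ consist of its attributes and those of $U$. Then $t(H)=2n+4\ge|H|$, so $Q$ is identifiable in neither sense.

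Conversely, suppose that one of the two properties fails. Then $t(H)\ge r(H)\ge1$ for some $H$. Let $U_H$ be the set of vertices whose attributes lie in $H$. Every counted edge has both ends in $U_H$. Since the graph is connected, the remaining vertices can be added to $U_H$ one at a time, each bringing at least one new edge. Hence $t(H)-|U_H|\le(2n+4)-(n+4)=n$. A smallest generating family consists of the sets $\{u\}$, $u\in U_H$, and of $r(H)-|U_H|\le n$ further sets, each contained in some $S_x$. These further sets cover $V$, because $t(H)\ge1$. Enlarging them gives a cover of size at most $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmDino}]
We use the duality of \citet{LXY2011}. If $(\bA,\bR)$ follows the DINO model with matrix $Q$ and parameters $(c,g)$, then $(\mathbf 1-\bA,\mathbf 1-\bR)$ follows the DINA model with the same matrix and parameters $(\mathbf 1-g,\mathbf 1-c)$. This correspondence is a bijection of $\bar\Theta(Q)$ that preserves $\rho$.
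\end{proof}

\appendix
\section{Technical proofs}

\begin{proof}[Proof of Proposition \ref{PropClass}]
The hypotheses are symmetric in the two models, and \eqref{means} holds. If an isolated pair is a column of both matrices, delete that column and its two items from both. This preserves the hypotheses unless no item remains, in which case we are done. So we assume that no isolated pair is shared. Let $B$ and $B'$ be the sets of anchors. The columns of $Q'$ are $C_h'=\{h\}\cup D_h'$, $h\in B'$.

\medskip\noindent\textbf{Step 1: $c=c'$, $J'\subseteq B$ and $J\subseteq B'$.}
Let $a\in B$. There is an $i\in D_a$ such that $\{a,i\}$ is not a column of $Q'$. If $|D_a|=1$, this is because no isolated pair is shared. If $|D_a|\ge2$, it is because the two-item columns of $Q'$ are disjoint. The test function
\[
(x_i-g_i)(c_a-x_a)\prod_{l\ne a,i}(x_l-g_l')
\]
vanishes at $X$. At $X'$ it vanishes unless $Z'\subseteq\{a,i\}$, which forces $Z'=\emptyset$. By \eqref{basic} and \eqref{means}, $c_a=c_a'$.

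Now apply Lemma \ref{LemCol}(ii) with $j=a$. Only $C_a$ contains $a$, so $D_a\cap J'=\emptyset$. Every item outside $B$ lies in some $D_a$, and therefore $J'\subseteq B$. The anchors were chosen arbitrarily. Hence $c_j=c_j'$ for every pure item of $Q$, and
\begin{equation}\label{sole}
\text{each item of $J'$ is the only pure item in its column of $Q$.}
\end{equation}
The symmetric statements hold for $Q'$ and $J$.

Let $j$ be pure in neither matrix, and consider $(x_j-c_j')\prod_{l\ne j}\{x_l-\max(g_l,g_l')\}$. By C5(a), each $D_a$ contains an item $l\ne j$, and $\max(g_l,g_l')=g_l$ for this item. So at $X$ only $Z=\emptyset$ contributes, and the mean is a nonzero multiple of $c_j-c_j'$. At $X'$ only $Z'=\emptyset$ can contribute, and the mean is zero. Thus $c=c'$, that is, $K=K'=\emptyset$.

\medskip\noindent\textbf{Step 2: comparing columns.}
Let $h\in B'$ and $f\in D_h'$, and let $C_e$ be any column of $Q$ containing $h$. We claim that
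\begin{equation}\label{transfer}
f\notin J'\ \Longrightarrow\ f\in C_e,\qquad\qquad f\in J'\ \Longrightarrow\ f\ne e\ \text{ and }\ D_f\subseteq D_e .
\end{equation}
The function $\psi=(x_f-g_f')(c_h-x_h)$ vanishes at $X'$, since $h\in Z'$ implies $f\in Z'$.

Suppose $f\notin C_e$. Then $\psi\prod_{l\notin C_e\cup\{f\}}(x_l-g_l)$ has mean zero at $X$ and is positive when $Z=C_e$. So it is negative for some $Z$. This requires $f\in J'$ and $f\in Z\subseteq C_e\cup\{f\}$. As $f$ is then an anchor of $Q$, we get $D_f\subseteq D_e$.

It remains to exclude $f\in J'\cap C_e$. In that case $f=e$ and $h\in D_f$. At $X$, the test function $\psi\prod_{l\in B\setminus\{f\}}(x_l-g_l)$ is then negative when $Z=C_f$ and zero otherwise. This contradicts \eqref{basic}, and \eqref{transfer} is proved.

\medskip\noindent\textbf{Step 3: items of $\Lambda$ that are anchors in only one model.}
Put $W=J\setminus B$ and $W'=J'\setminus B'$. Let $f\in W'$ and $S=\{h\in B':f\in D_h'\}$. By \eqref{transfer}, $S\cap C_f=\emptyset$. The test function
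\[
(c_f-x_f)\prod_{h\in S}(x_h-g_h')\prod_{l\notin S\cup C_f}(x_l-g_l)
\]
vanishes at $X'$, since $f\in Z'$ implies that $Z'$ meets $S$. At $X$ it is positive when $Z=C_f$, so it is negative for some $Z$. Such a $Z$ lies in $C_f\cup(S\cap\Lambda)$ and contains some $h\in S\cap J'$. As $h\in B$, we have $C_h\subseteq Z$. Together with \eqref{transfer}, this gives
\begin{equation}\label{partner}
h\in J'\cap B',\qquad f\in D_h',\qquad D_f\subseteq D_h\subseteq D_f\cup\{i\in W:f\in D_i'\}.
\end{equation}
Call $f$ \emph{paired with $h$} if \eqref{partner} holds with $D_h=D_f$. Pairing for items of $W$ is defined symmetrically.

If $f$ is paired with $h$, then $C_h'$ is the only column of $Q'$ containing $f$. To see this, let $x\in S$. By \eqref{transfer}, every column $C_e$ containing $x$ has $e\ne f$ and $D_f\subseteq D_e$. Since $f$ and $h$ are twins, C5(b) gives $e=h$. So $x$ is a pure item of $C_h$, and $x=h$ by \eqref{sole}. Symmetrically, a paired item of $W$ lies in only one column of $Q$, whose anchor is its partner and belongs to $J$.

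We claim that all items of $W\cup W'$ are paired. Suppose $f\in W'$ is not. By \eqref{partner}, there is an $i\in W$ with $f\in D_i'$ that lies in a column of $Q$ whose anchor is in $J'$. By the last paragraph, $i$ is not paired. The symmetric argument gives an unpaired $f_2\in W'$ with $i\in D_{f_2}$. Apply \eqref{transfer} to $f\in D_i'$. It shows that $D_f\subseteq D_{f_2}$ and $i\notin C_f$. Thus $D_f\subsetneq D_{f_2}$. Repeating the argument gives an infinite strictly increasing sequence of sets of items, which is impossible. The case of $W$ is symmetric. In particular,
\begin{equation}\label{clean}
D_f\cap\Lambda=\emptyset\quad(f\in J'),\qquad D_e'\cap\Lambda=\emptyset\quad(e\in J).
\end{equation}

\medskip\noindent\textbf{Step 4: $W=W'=\emptyset$.}
Let $y\in J'$. Apply Lemma \ref{LemCol}(ii) to $C_y$ and any $j\in D_y$. It gives a column $C_e\subseteq D_y\cup J$, whose anchor $e$ must lie in $J\subseteq B'$. By \eqref{clean} and \eqref{transfer} with $h=e$, we have $D_e'\subseteq D_e$. So for every $y\in J'$ there is an $e$ with
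\begin{equation}\label{down}
e\in J\cap B,\qquad D_e'\subseteq D_e\subseteq D_y\cup W,\qquad D_e'\subseteq D_y .
\end{equation}
Symmetrically, for every $e\in J$ there is a $z\in J'\cap B'$ with $D_z\subseteq D_z'$ and $D_z\subseteq D_e'$.

Suppose $f\in W'$, and let $h$ be its partner. Among the $y\in J'\cap B'$ with $D_y\subseteq D_f$, of which $h$ is one, choose $y$ with $D_y$ minimal. Choose $e$ for $y$ as in \eqref{down}, and then $z$ for $e$. By minimality, $D_z=D_e'=D_y$. Hence $D_y\subseteq D_e\subseteq D_y\cup W$, and there are two cases.
\begin{itemize}
\item If $D_e=D_y$, then $e$ and $y$ are twins in $Q$. Both $f$ and $h$ lie in $J'$, so they differ from $e$, and one of them differs from $y$. Since $D_y\subseteq D_f=D_h$, this contradicts C5(b) for $Q$.
\item Otherwise $D_e$ contains some $i\in W$. By Step 3 the partner of $i$ is $e$, so $i$ and $e$ are twins in $Q'$. Both lie in $J$, so they differ from $z$. Since $D_e'=D_z\subseteq D_z'$, this contradicts C5(b) for $Q'$.
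\end{itemize}
Thus $W'=\emptyset$, and $W=\emptyset$ by symmetry.

\medskip\noindent\textbf{Step 5: conclusion.}
Now $\Lambda\subseteq B\cap B'$, so no $D_a$ or $D_h'$ meets $\Lambda$. By \eqref{transfer}, a column of $Q$ containing $h\in B'$ contains $C_h'$. Symmetrically, a column of $Q'$ containing $a\in B$ contains $C_a$. In particular, $C_x=C_x'$ for $x\in\Lambda$.

Let $a\in B\setminus\Lambda$. Apply Lemma \ref{LemSupp} with $Y=\{a\}$ and $S$ the complement of $C_a$. It gives a column $C_x'$ with $a\in C_x'\subseteq C_a\cup J'$. We cannot have $x\in\Lambda$, since $C_x'=C_x$ would then contain two anchors of $Q$. So $C_x'$ is disjoint from $\Lambda$, and $C_x'\subseteq C_a\subseteq C_x'$. Thus every column of $Q$ is a column of $Q'$, and the converse holds by symmetry. The columns of a complete matrix are distinct, so $Q\sim Q'$.
\end{proof}

\bigskip

\begin{proof}[Proof of Proposition \ref{PropRep}]
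An anchor $a$ and an item of $D_a$ have positively correlated responses. Every item occurs in such a pair, so no $X_i'$ is almost surely constant, and \eqref{means} holds. Let $B$ be the set of anchors of $Q$.

\medskip\noindent\textbf{Step 1: shortening the test.}
Group the items outside $B$ by their rows in $Q$. Each group $I$ has at least $2k\ge k+2$ items. Suppose that $I$ contains $k$ items $i_1,\dots,i_k$ of $\Lambda$, and take two further items $i_{k+1},l\in I$. For $n\le k+1$, consider
\[
(c_l-x_l)(c_{i_n}'-x_{i_n})\prod_{s<n}(x_{i_s}-g_{i_s}').
\]
At $X$, this is a nonzero constant when $I\subseteq Z$ and is zero otherwise. By \eqref{basic}, some column of $Q'$ contains $i_n$ and none of $i_1,\dots,i_{n-1}$. This gives $k+1$ distinct columns, a contradiction. So each group has at least $k+1$ items outside $\Lambda$.

Each column of $Q$ contains a group, so $K'=\emptyset$ by Lemma \ref{LemCol}(i). The same lemma assigns distinct columns of $Q'$ to distinct items of $K\setminus\Lambda$, so there are at most $k$ such items. Hence each group contains a \emph{representative} $j$ with $(c_j,g_j)=(c_j',g_j')$. Let $I_0$ consist of one representative from each group.

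Until Step 4 we retain only the items in $B\cup I_0$, and intersect all sets of items with $B\cup I_0$. Inclusions and unions among the $D_a$ are unaffected, as are $t(H)$ and $r(H)$. Now $\Lambda\cup K\subseteq B$. The \emph{trace} of a set is its intersection with $I_0$.

\medskip\noindent\textbf{Step 2: counting columns.}
Let $f\in J'$. By Lemma \ref{LemCol}(ii), each item of $D_f$ lies in a column $C_e\subseteq D_f\cup J$. Therefore
\begin{equation}\label{cover}
\text{for $f\in J'$, the set $D_f$ is a union of sets $D_e$ with $e\in J$.}
\end{equation}
For an attribute $a$, put $F_a=\{f\in J':D_f\subseteq D_a\}$ and
\[
\tau_a(x)=\prod_{l\in D_a}(c_l-x_l)\prod_{l\in I_0\setminus D_a}(x_l-g_l),\qquad
w_a(x)=\tau_a(x)\prod_{l\in B\setminus(F_a\cup\{a\})}(x_l-g_l').
\]
In either model, $\tau_a$ is positive when the random set has trace $D_a$ and is zero otherwise. If $\tau_a(X)>0$, then $Z\cap J'\subseteq F_a$. So $w_a(X)\ge0$, with strict inequality when $Z=C_a$.

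Multiply $w_a$ by $c_a'-x_a$. At $X$ this factor is nonnegative, because $K'=\emptyset$, and it is positive when $Z=C_a$. By \eqref{basic}, $Q'$ has a column $G_a$ with
\[
a\in G_a\subseteq C_a\cup F_a .
\]
For $e\in J$, multiply $w_e$ instead by $x_e-g_e'$, which is positive at $X$. We find that, with positive probability,
\begin{equation}\label{leak}
D_e\subseteq Z'\subseteq D_e\cup F_e .
\end{equation}

Let $t$ be the number of twin pairs contained in $J'$. If $G_a=G_b$ with $a\ne b$, then $b\in F_a$ and $a\in F_b$, so $\{a,b\}$ is such a pair. Hence the $G_a$ account for at least $k-t$ columns of $Q'$. Call the others \emph{spare}; there are at most $t$ of them.

By C5(b), an attribute $x$ with $D_x\subsetneq D_a$ for some $a$ has no twin. Let $H_1$ be the set of attributes in $J$ that have no twin. Let $H$ consist of those $e\in H_1$ for which $D_e$ is not a union of smaller sets $D_x$, $x\in H_1$. By \eqref{cover} and C5(b), the set $D_a$ of each twin pair in $J'$ is a union of sets indexed by $H_1$, and hence of sets indexed by $H$. So $t=0$ if $H=\emptyset$, and $t\le t(H)$ otherwise.

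We claim that, for $e\in H_1$, the set $D_e$ is a union of traces of spare columns contained in $I_0\cup J'$. Use induction on $|D_e|$. A set $Z'$ as in \eqref{leak} has trace $D_e$, and it is a union of such spare columns and of columns $G_f$ with $f\in F_e$. The trace of such a $G_f$ lies in $D_f\subsetneq D_e$. By \eqref{cover}, $D_f$ is a union of sets $D_x$ with $x\in H_1$, and the induction hypothesis applies to these. This proves the claim. If $H\ne\emptyset$, it follows that
\[
r(H)\le t\le t(H).
\]

Suppose in addition that $\theta'\in\Theta(Q')$. A spare column $G\subseteq I_0\cup J'$ is then a value of $Z'$ with positive probability. Apply Lemma \ref{LemSupp} with $Y=G\cap I_0$ and $S$ the complement of $G$. It gives a value of $Z$ with $G\cap I_0\subseteq Z\subseteq G\cup J$. So the trace of $G$ is a union of sets $D_x$ with $x\in\Lambda$, and by \eqref{cover} we may take $x\in J$. By the claim and the definition of $H$, each $D_e$ with $e\in H$ must itself be the trace of a spare column. These sets are distinct, so
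\[
|H|\le t\le t(H)
\]
if $H\ne\emptyset$. It remains to show that $H=\emptyset$ implies $Q'\sim Q$.

\medskip\noindent\textbf{Step 3: the shortened matrices agree if $H=\emptyset$.}
In this case $H_1=\emptyset$ and $t=0$. So the $G_a$ are distinct and are all the columns of $Q'$. Every attribute in $J$ has a twin. By \eqref{cover} and C5(b), so does every attribute in $J'$.

Fix $a$, and let $M$ consist of $a$ and its twin, if it has one. Put $w=\tau_a\prod_{l\in B\setminus M}(x_l-g_l')$. An attribute $l\notin M$ with $D_l\subseteq D_a$ has no twin, so $g_l=g_l'$. Thus $w(X)$ is positive when the absent attributes form a nonempty subset of $M$, and is zero otherwise. In particular, $w(X')\ne0$ with positive probability.

If $M=\{a,b\}$, consider the $2\times2$ matrix of the means of $w$, $wx_b$, $wx_a$, $wx_ax_b$. It equals
\[
\begin{pmatrix}1&1\\c_a&g_a\end{pmatrix}
\begin{pmatrix}0&u\\v&s\end{pmatrix}
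\begin{pmatrix}1&c_b\\1&g_b\end{pmatrix}
\]
with $u,v,s>0$, so it is nonsingular. Hence $X_b'$ is not almost surely constant on $\{w(X')\ne0\}$.

In both cases, with positive probability $Z'$ has trace $D_a$ and contains no anchor other than $a$. Since $x\in G_x$ for every $x$, and $D_a\ne\emptyset$, on this event the attribute of $G_a$ is the only one absent. Therefore $G_a=C_a$, and the competing profile that lacks only this attribute has positive probability.

\medskip\noindent\textbf{Step 4: the remaining items.}
Return to the full test. After a permutation of columns, $Q'$ agrees with $Q$ on $B\cup I_0$. Let $i$ be any other item, and let $j$ be the representative of its group. The functions $(x_i-c_i)(x_j-g_j)$ and $(x_i-g_i)(c_j-x_j)$ vanish at $X$. The anchors are pure in $Q'$, so the indicator of any competing profile is a test function of the anchors, evaluated at $X'$. Multiply by this test function and apply \eqref{basic}. Almost surely, $X_i'=c_i$ when $j\notin Z'$, and $X_i'=g_i$ when $j\in Z'$.

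Both events have positive probability, and $g_i'<c_i'$. So almost surely $i\in Z'$ if and only if $j\in Z'$. Applying this to the $k$ profiles found in Step 3 shows that rows $i$ and $j$ of $Q'$ are equal. Hence $Q'\sim Q$, which completes the proof.
\end{proof}

\end{document}
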